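# Search Is Superpolynomially Cheaper than a Shallow Policy Network for Almost Every Chaotic MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare policy networks with model-based planning on typical MDPs. We study one-dimensional, mixing, piecewise linear dynamics whose slopes exceed 2 in absolute value, under a nondegeneracy condition on the reward. For almost every such MDP, the best policy with $N$ pieces loses $\Theta(\log\log N/\log N)$ reward per step, for all $N$ up to an exponential in the horizon. Accuracy $\varepsilon$ therefore takes $\exp(\Theta(\varepsilon^{-1}\log(1/\varepsilon)))$ pieces. A pruned tree search reaches the same accuracy with only $\exp(O(\varepsilon^{-1/2}))$ operations per step. Its cost is superpolynomially smaller than the width of any equally good ReLU network of depth $o(\varepsilon^{-1/2}\log(1/\varepsilon))$. Exhaustive lookahead has no such advantage. The results hold with positive probability for both random MDP generators of Dong, Luo and Ma, who observed an expressivity gap for them numerically.

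## 1 Introduction

An agent that knows the dynamics of its environment can use them in two ways: 1. it can train a policy or $Q$-network in the model, or 2. it can search over action sequences at test time.

Dong, Luo and Ma (2019) compared the two by their expressive power. For each horizon $H$, they built a one-dimensional MDP with three-piece dynamics in which a near-optimal policy needs $e^{\Omega(H)}$ pieces, while planning is optimal. They found numerically that random MDPs often have complex optimal policies too, and left the mathematical analysis open.

Two things keep this from being a general argument for planning. First, the example is tuned to the horizon: its actions differ by $2^{-H}$. Second, the planner that solves it enumerates exponentially many action sequences, so it is no cheaper than the network it replaces. On a typical MDP, how large must a policy be, and can planning do the same job for less?

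We answer both questions for chaotic piecewise linear dynamics. Our contributions are the following.

1. We give a formula for the optimal total reward of almost every such MDP, accurate to $O(\log H)$ (Section 4.1).
2. We determine the best regret of an $N$-piece policy up to a constant factor. It is $H\log\log N/\log N$. This gives lower bounds on network width, on weight norms, and on the depth of exhaustive lookahead (Section 4.2).
3. We show that a pruned search with a budget of $B$ operations per step loses only $O(1/\log^2B)$ per step over long horizons. It is thus superpolynomially cheaper than a shallow network (Section 4.3).
4. We verify our hypotheses on explicit events of positive probability for the RAND and SEMI-RAND generators of Dong, Luo and Ma (Section 5).

## 2 Related Work

**Comparisons with Prior Theoretical Work.** To our knowledge, published separations between models and policies use specially designed MDPs. Our proofs borrow from the second and third areas below.

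- **Representation complexity.** Zhu, Huang and Russell (2023) and Feng and Zhong (2023) separate models from values or policies by circuit complexity. Ghugare et al. (2026) construct MDPs on which policies with more computation time do better. Saldi, Yüksel and Linder (2015) show that, under regularity assumptions, the loss from quantizing the state decays polynomially in the number of cells. In our setting it decays logarithmically.
- **Search in random trees.** For trees with independent rewards, our formula for the optimal gain is that of Kingman (1975) and Biggins (1976). Pruned search goes back to Karp and Pearl (1983). The cost $\exp(\varepsilon^{-1/2})$ appears in Aldous (1998), Pemantle (2009) and Gantert, Hu and Shi (2011), and corresponds to the correction of Brunet and Derrida (1997). We use the truncated second moment and cyclic shift arguments of this literature (Bramson, 1978; Addario-Berry and Reed, 2009). The rate $\log k/k$ also occurs for lossy block codes of length $k$ (Zhang, Yang and Wei, 1997). Our tree has no independent rewards: once the MDP is fixed, one real number determines all of it.
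- **Expanding maps.** We replace independence by transversality (Falconer, 1988; Pollicott and Simon, 1995), with the slope threshold 2 as in Solomyak (1998). We also use transfer operators (Lasota and Yorke, 1973) and a decomposition of orbits in the style of Climenhaga and Thompson (2012). Jenkinson et al. (2025) optimize averages for multi-valued expanding maps, but they also optimize the initial state.

**Related Empirical Work.** Rudd-Jones, Musolesi and Pérez-Ortiz (2026) study value learning under chaotic dynamics. Chang et al. (2026) discuss why practical model-based methods use short search horizons.

## 3 Preliminaries

**Markov Decision Process.** The state space is $[0,1]$ and there are $A\ge2$ actions. The dynamics $s_{h+1}=f(s_h,a_h)$ are deterministic, the reward $r(s,a)$ is Lipschitz in $s$, and $s_0$ is uniform. Let $\eta_H(\pi)=\mathbb E\sum_{h<H}r(s_h,a_h)$, and let $\eta_H^\star$ be its supremum. The *regret* of $\pi$ is $\eta_H^\star-\eta_H(\pi)$. A policy is *$\varepsilon$-optimal* if its regret is at most $\varepsilon H$.

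**Piecewise Linear Dynamics.** For each action, $[0,1]$ is divided into finitely many closed intervals. Their endpoints, including 0 and 1, are the *kinks*. A *letter* $\sigma$ consists of an action $a(\sigma)$ and one of its intervals $X_\sigma$. On $X_\sigma$ the dynamics are
$$F_\sigma(s)=D_\sigma s+b_\sigma+t_{a(\sigma)}.$$
At a kink, either adjacent formula may be used. The shift $t\in\mathbb R^A$ ranges over the open box $T$ on which every $F_\sigma(X_\sigma)\subset(0,1)$. Put $\lambda=\min|D_\sigma|$ and $\Lambda=\max|D_\sigma|$.

**Itineraries.** For a word $w=w_1\cdots w_n$, let $F_w=F_{w_n}\circ\cdots\circ F_{w_1}$ as an affine map of $\mathbb R$. Let $G_w=F_w^{-1}$ and $d_w=|G_w'|$. The *cylinder* of $w$ and its image are the intervals
$$I_w=\{s:F_{w_{1:j}}(s)\in X_{w_{j+1}}\text{ for }0\le j<n\},\qquad J_w=F_w(I_w).$$
Both equal $[0,1]$ for the empty word. Let $W_n=W_n(t)$ be the set of words of length $n$ with $I_w\neq\emptyset$.

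Extend $r(\cdot,a)$ by constants outside $[0,1]$, and define the *nominal return* $R(w)=\sum_jr(G_{w_{j:n}}(0),a(w_j))$. Since the maps $G_\sigma$ contract, $R(w)$ is within a constant of the true return from any $s\in I_w$. Likewise $R(uv)=R(u)+R(v)+O(1)$.

**Policies and Neural Networks.** A deterministic policy chooses $a_h=\pi(p,s_h)$, where $p\in W_h$ is the itinerary so far. This allows arbitrary dependence on time and history. It *has $N$ pieces* if each $\pi(p,\cdot)$ with $p\in W_h$ is piecewise constant with fewer than $N_h$ breakpoints, where $H^{-1}\sum_hN_h\le N$. A random mixture of deterministic policies has $N$ pieces if this inequality holds in expectation.

A ReLU network on $[0,1]$ with $\mathsf D$ hidden layers of width $\mathsf W$ has at most $(\mathsf W+1)^{\mathsf D}$ linear pieces. Its greedy policy has at most $A$ times as many.

**Notations.** The positive constants $c,C$ may change from line to line. They depend only on the MDP. We write $|t|$ for the maximum norm.

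## 4 Approximability of Policies and the Cost of Planning

### 4.1 A typical class of MDPs

Let $\Phi(J)=\bigcup_\sigma F_\sigma(J\cap X_\sigma)$ be the set reachable from $J$ in one step. Define
$$P(\theta)=\limsup_{n\to\infty}\frac1n\log\mathbb E_{s_0}\sum_{a_0,\dots,a_{n-1}}\exp\Big(\theta\sum_{h<n}r(s_h,a_h)\Big),\qquad g=\inf_{\theta>0}\frac{P(\theta)}\theta .$$

**Definition 4.1.** The MDP is *chaotic* if $\lambda>2$ and there is a set $Y$ such that every nondegenerate interval $J\subset[0,1]$ has $\Phi^n(J)=Y$ for all large $n$. It is *unsaturated* if the infimum defining $g$ is attained.

Some condition on the reward is necessary, since a constant reward makes every policy optimal. Section 5 checks both conditions in concrete cases.

Fix any intervals $X_\sigma$, slopes $D_\sigma$, intercepts $b_\sigma$ and reward $r$. **Every result in Section 4 holds for Lebesgue-almost every $t\in T$ at which the MDP is chaotic and unsaturated.** The MDP does not depend on $H$, $N$ or $\varepsilon$.

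**Theorem 4.2.** For all $H\ge2$, we have $gH-C\log H\le\eta_H^\star\le gH+C$.

### 4.2 The approximability of the optimal policy

**Theorem 4.3.** Let $H\ge C$ and $16\le N\le e^{cH}$. Every policy with $N$ pieces has regret at least
$$cH\,\frac{\log\log N}{\log N}.$$
Conversely, some deterministic policy $a_h=\pi_h(s_h)$, with at most $N$ pieces at every step, has regret at most $CH\log\log N/\log N$.

*Proof Sketch.* Weight each itinerary exponentially in its return, using the minimizing $\theta$. The return in excess of $g$ per step then behaves like a centered random walk.

A policy with $N$ pieces cannot distinguish futures that separate more than $k\approx\log N$ steps ahead. Its decision regions are also disjoint. Together with a second moment bound, these facts force the walk to come back near its recent maximum every $O(k)$ steps. The walk cannot drift upward, because no policy beats $g$. Each return therefore has probability about $k^{-1/2}$, which costs order $\log k$ in reward. The full proof is in Appendices A.3 and A.5. ∎

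**Corollary 4.4.** Let $\varepsilon\le c$ and $H\ge\varepsilon^{-2}$, and put $\Gamma=\varepsilon^{-1}\log(1/\varepsilon)$. The least number of pieces of an $\varepsilon$-optimal policy is $e^{\Theta(\Gamma)}$. Moreover:

1. An $\varepsilon$-optimal greedy ReLU policy or $Q$-network of depth $\mathsf D$ and width $\mathsf W$ has $\mathsf D\log(\mathsf W+1)\ge c\Gamma$. This holds even with a separate network at each step.
2. The action probabilities of an $\varepsilon$-optimal stochastic Markov policy have Lipschitz constant at least $e^{c\Gamma}$. So a softmax ReLU policy of any size needs its product of layer norms to be at least $e^{c\Gamma}$.
3. Suppose $r$ is piecewise linear. If exhaustive $k$-step lookahead on top of an $m$-piece $Q$-function is $\varepsilon$-optimal, then $k+\log m\ge c\Gamma$.

Item 3 is the BOOTS policy of Dong, Luo and Ma with exact maximization. Theorem 4.3 also shows that an exactly optimal policy needs $e^{\Omega(H)}$ pieces, as their experiments suggested. A fixed loss per step, however, needs a number of pieces independent of $H$. In this respect typical MDPs differ from their constructed family.

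### 4.3 The cost of model-based planning

The following planner has an integer parameter $L$. Its constants $C_0,C_1,K$ depend on the MDP. Fix any default action.

> **Algorithm 1 (Pruned search).** Put $n=L^3$ and $m=C_1L$. Repeat until the horizon ends:
>
> 1. Expand the tree of action sequences from the current state to depth $n$. Discard a node as soon as its itinerary $w$ has $R(w)<g|w|-C_0L$.
> 2. If some node survives at depth $n$, select the one whose cylinder has the largest right endpoint, breaking ties in a fixed order. Execute its $n$ actions, then $m$ default actions.
> 3. Otherwise execute $K(n+m)$ default actions.

We count real arithmetic operations and evaluations of $r$.

**Theorem 4.5.** For all $L\ge C$ and $H\ge1$, Algorithm 1 has regret at most $C(H/L^2+L)$. It uses at most $e^{CL}$ operations per step in expectation. In particular, for $\varepsilon\le c$ and $H\ge\varepsilon^{-2}$, it is $\varepsilon$-optimal at cost $\exp(C\varepsilon^{-1/2})$.

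By Corollary 4.4, an $\varepsilon$-optimal network of depth $o(\varepsilon^{-1/2}\log(1/\varepsilon))$ is wider than every fixed power of this cost. The reason is that a policy with $e^{L}$ pieces sees only $O(L)$ steps ahead. A search with $e^{O(L)}$ nodes sees $L^3$ steps ahead.

## 5 Randomly Generated MDPs

The generators of Dong, Luo and Ma have two actions and reward $r(s,a)=s$. Each $f(\cdot,a)$ interpolates values $y_{a,0},\dots,y_{a,3}$ linearly at kinks $0<x_{a,1}<x_{a,2}<1$.

- RAND draws the kinks and values uniformly.
- SEMI-RAND has kinks $1/3$ and $2/3$. Its values are independent, uniform on $[0.65,1]$ at even indices and on $[0,0.35]$ at odd ones.

Call a draw a *zigzag* if both maps have slopes of signs $-,+,-$ and absolute value above 2, and $y_{a,1}<x_{b,1}<x_{b,2}<y_{a,2}$ for all actions $a,b$.

**Theorem 5.1.** Under either generator, almost every zigzag satisfies all conclusions of Section 4. Zigzags have positive probability under RAND. Under SEMI-RAND they are exactly the draws with $\lambda>2$, and have probability $(5/24)^2(20/21)^8\approx2.9\%$.

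The proof is in Appendix B.

## 6 Discussions and Conclusion

On almost every chaotic, unsaturated MDP, planning is superpolynomially cheaper than a shallow network. The advantage comes from deep, selective search. The comparison is asymptotic, assumes an exact model, and sets the size of a policy against the work of a planner. Several questions remain.

1. Do the same rates hold when $1<\lambda\le2$? Our transversality argument fails there.
2. What are the rates in higher dimension, or with small transition noise?
3. Can a planner that exploits the formula for $f$ run in time polynomial in $1/\varepsilon$? We prove no lower bound for general planners.

## References

- L. Addario-Berry, B. Reed. Minima in branching random walks. *Ann. Probab.*, 2009.
- D. Aldous. A Metropolis-type optimization algorithm on the infinite tree. *Algorithmica*, 1998.
- J. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.*, 1976.
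- M. Bramson. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.*, 1978.
- É. Brunet, B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E*, 1997.
- W.-D. Chang, M. Henaff, B. Amos, G. Dudek, S. Fujimoto. arXiv:2601.21306, 2026.
- V. Climenhaga, D. Thompson. Intrinsic ergodicity beyond specification. *Israel J. Math.*, 2012.
- K. Dong, Y. Luo, T. Ma. On the expressivity of neural networks for deep reinforcement learning. arXiv:1910.05927, 2019.
- K. Falconer. The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.*, 1988.
- G. Feng, H. Zhong. arXiv:2312.17248, 2023.
- N. Gantert, Y. Hu, Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.
- R. Ghugare, M. Bortkiewicz, A. Ziarko, B. Eysenbach. arXiv:2602.05999, 2026.
- H. Hennion. Sur un théorème spectral et son application aux noyaux lipchitziens. *Proc. AMS*, 1993.
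- H.-K. Hwang. On convergence rates in the central limit theorems for combinatorial structures. *European J. Combin.*, 1998.
- O. Jenkinson, X. Li, Y. Liao, Y. Zhang. arXiv:2503.18092, 2025.
- R. Karp, J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 1983.
- J. Kingman. The first birth problem for an age-dependent branching process. *Ann. Probab.*, 1975.
- A. Lasota, J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. AMS*, 1973.
- R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 2009.
- M. Pollicott, K. Simon. The Hausdorff dimension of λ-expansions with deleted digits. *Trans. AMS*, 1995.
- J. Rudd-Jones, M. Musolesi, M. Pérez-Ortiz. arXiv:2605.30160, 2026.
- N. Saldi, S. Yüksel, T. Linder. arXiv:1503.02244, 2015.
- B. Solomyak. Measure and dimension for some fractal families. *Math. Proc. Cambridge Philos. Soc.*, 1998.
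- Z. Zhang, E.-H. Yang, V. Wei. The redundancy of source coding with a fidelity criterion I. *IEEE Trans. Inform. Theory*, 1997.
- H. Zhu, B. Huang, S. Russell. arXiv:2310.01706, 2023.

## A Omitted Proofs in Section 4

### A.1 Three lemmas

Let $\theta$ minimize $P(\theta)/\theta$. Define
$$S(w)=\theta(R(w)-g|w|),\quad S_j(w)=S(w_{1:j}),\quad M(w)=\max_{0\le j\le|w|}S_j(w),\quad q(w)=e^{S(w)}d_w .$$
The *weight* of a set of words is the sum of $q$ over it. We use $q(uv)\asymp q(u)q(v)$ without comment. The interval $\hat I_w=G_w([0,1])$ contains $I_w$ and has length $d_w$.

Write $\|\rho\|=\operatorname{Var}\rho+\|\rho\|_1\ge\|\rho\|_\infty$, where Var is total variation. By the Lasota–Yorke inequality, pushing a density $\rho$ through any $j$ fixed actions gives a density of norm at most
$$(2/\lambda)^j\|\rho\|+C_*\|\rho\|_1,\tag{1}$$
where $C_*\ge1$ does not depend on $t$.

The next three lemmas hold for almost every $t$ at which the MDP is chaotic and unsaturated. The first is proved in Appendix C, and the other two in Appendix A.7.

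**Lemma A.1.**

(a) $c\le q(W_n)\le C$.

(b) For every interval $B$, $q\{w\in W_n:I_w\cap B\ne\emptyset\}\le C(|B|^c+e^{-cn})$.

(c) If $n\ge2$, $\delta\le n^{-C}$ and $j\le n$, then $q\big(\bigcup_{|t'-t|\le\delta}W_j(t')\big)\le C$.

(d) For every real $b$, $q\{w\in W_n:|S(w)-b|\le1\}\le C/\sqrt n$.

(e) Let $J\subset[0,1]$ be an interval and $m\ge C\log(2/|J|)$. For each $v\in W_n$ there is $v^J\in W_{n+m}$ whose cylinder meets $J$, with $q(v^J)\ge e^{-Cm}q(v)$ and $S_{m+j}(v^J)=S_j(v)+O(m)$. The map $v\mapsto v^J$ is at most $C$-to-one.

(f) For large $n$, $q\{w\in W_n:M(w)\le C\log n,\ S(w)\ge-C\log n\}\ge n^{-C}$.

(g) For large $L$, $q\{w\in W_{L^3}:\max_j|S_j(w)|\le CL\}\ge e^{-CL}$.

**Lemma A.2.** Let $Z_{n,b}=\sum_{w\in W_n,\,M(w)\le b}e^{S(w)}\mathbf 1_{\hat I_w}$. For large $n$ and all $b\ge0$, we have $\|Z_{n,b}\|_2^2\le n^Ce^b$.

**Lemma A.3.** For large $n$, in each of the following cases, the cylinders of the stated words of $W_n$ cover $[0,1]$ except for a set of measure $e^{-L}$:

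(a) $L=\lceil2\log n\rceil$, and the words with $S(w)\ge-CL$;

(b) $n=L^3$, and the words with $S_j(w)\ge-CL$ for all $j$.

### A.2 Proof of Theorem 4.2

Let $V(s)$ be the optimal $H$-step return from $s$. Then $\mathbb Ee^{\theta(V(s_0)-gH)}\le Cq(W_H)\le C$, and Jensen's inequality gives the upper bound. Lemma A.3(a) with $n=H$ gives the lower bound. ∎

### A.3 Proof of the lower bound in Theorem 4.3

Fix a deterministic policy and a large integer $k$, and put $\alpha=1/\log k$. A *window* consists of $3k$ consecutive steps. Write its itinerary as $xyz$ with $|x|=|y|=|z|=k$, and define
$$\Delta(xyz)=S(x)-M(x)+S(y)+M(z).$$
Up to $O(1)$, this is the maximum of the partial sums over the last third minus their maximum over the first third.

**Lemma A.4.** Fix a window and the itinerary $p$ before it. Let $\mathcal F$ be the set of words $xyz$ that the policy can produce after $p$. Let $N'$ be the sum of $N_h$ over the window. Then
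$$\sum_{\mathcal F}q(xyz)e^{-\alpha\Delta}\le k^{-1/3}+N'e^{-ck}.$$

*Proof.* Call $w\in\mathcal F$ *fragile* if, for some $0\le i<2k$, the interval $\hat I_{w_{i+1:3k}}$ contains a kink or a breakpoint of $\pi(pw_{1:i},\cdot)$. That interval has length at most $\lambda^{-k}$. By Lemma A.1(a,b), the fragile words have weight at most $CN'e^{-ck}$. Since $|\alpha\Delta|\le Ck/\log k$, they contribute at most $N'e^{-ck}$ after decreasing $c$.

If $w$ is not fragile, then the policy, given the past $pw_{1:i}$, follows $w$ through letter $2k$ from *every* point of $\hat I_{w_{i+1:3k}}$. We claim that
$$q\{w\in\mathcal F\text{ not fragile}:\Delta\le-b\}\le k^Ce^{-b/2}.\tag{2}$$

Split $x=x'x''$ with $S(x')=M(x)$, and put $u=x''y$. Then $\Delta=S(u)+M(z)+O(1)$. The possible $x'$ have total weight at most $Ck$, so we may fix $x'$.

For each $u$ that occurs, let $\Omega_u$ be the union of $\hat I_z$ over the words $x'uz$ counted in (2). The policy follows $u$ from all of $G_u(\Omega_u)$. These sets are therefore disjoint subsets of $[0,1]$, and
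$$\sum_ud_u|\Omega_u|\le1.$$
Each $z$ in question has $M(z)\le b_u:=C-b-S(u)$. By Lemma A.2,
$$\sum_zq(z)\le\int_{\Omega_u}Z_{k,b_u}\le k^C\big(|\Omega_u|e^{-S(u)-b}\big)^{1/2}.$$
Multiply by $q(u)$ and sum over $u$. The result is at most
$$k^Ce^{-b/2}\sum_uq(u)^{1/2}(d_u|\Omega_u|)^{1/2},$$
and Cauchy–Schwarz proves (2).

By (2), the nonfragile words with $\Delta\le-C'\log k$ contribute at most $1/k$ when $C'$ is large. For the others, apply Lemma A.1(d) to $y$ with $x,z$ fixed. Each unit interval of values of $\Delta$ has weight at most $C/\sqrt k$. These words thus contribute at most $Ce^{C'}k^{-1/2}\log k$. The two contributions sum to at most $k^{-1/3}$ for large $k$. ∎

Now suppose the policy has $N$ pieces. Take $k=\lceil C''\log N\rceil$ with $C''$ large. The assumption $N\le e^{cH}$ ensures $H\ge6k$. Let window $i$ occupy the times $[(2i-2)k,(2i+1)k)$, for $1\le i\le m:=\lfloor(H-k)/2k\rfloor$. Then $m\ge H/4k$.

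The last third of each window is the first third of the next. So the full itinerary $w$ satisfies
$$\sum_i\Delta_i\le M(w)+Cm.\tag{3}$$

Windows of equal parity are disjoint, and the probability of $w$ is at most $d_w$. Sum over the segments of $w$ from last to first. Use Lemma A.4 on windows of one parity, and Lemma A.1(a) on the remaining segments. This gives
$$\mathbb E\exp\Big(S(w)-\alpha\sum_{i\text{ odd}}\Delta_i\Big)\le C^m\prod_{i\text{ odd}}\big(k^{-1/3}+N_i'e^{-ck}\big),$$
and the same bound for even $i$.

Apply Jensen's inequality to both bounds and add them. By (3), concavity of the logarithm, and $\sum_iN_i'\le2NH$,
$$2\,\mathbb ES(w)\le\alpha\,\mathbb EM(w)+Cm+m\log\big(k^{-1/3}+8kNe^{-ck}\big).$$
Also $\mathbb Ee^{M(w)}\le\sum_{j\le H}q(W_j)\le CH$, so $\alpha\,\mathbb EM(w)\le Cm$. For large $C''$ we obtain $\mathbb ES(w)\le-cm\log k$. Hence
$$\eta_H(\pi)\le gH-cH\log\log N/\log N.$$
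When $N\le e^{cH}$ with $c$ small, the last term dominates the error $C\log H$ in Theorem 4.2. This proves the bound for deterministic policies.

A mixture with $N$ pieces selects a policy with $2N$ pieces with probability at least $1/2$. Regret is nonnegative, so the bound follows for mixtures. ∎

### A.4 Proof of Theorem 4.5

We treat both cases of Lemma A.3, since the next proof needs case (a). Call the words in that lemma *accepted*. In case (a), use steps 2 and 3 of Algorithm 1 with the accepted words as survivors. In both cases $n\le e^L$.

Divide time into blocks of length $n+m$. Let $\rho_i$ be the sub-probability density of the state at the start of block $i$, on the event that a search begins then. Put $\rho_i=0$ for $i<0$.

Each accepted word is selected on an interval, because a competing cylinder of higher priority removes a right-hand segment of its cylinder. The states with no survivor form at most $e^{Cn}$ intervals. Moreover,
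$$\sum_{w\text{ accepted}}d_w\le e^{CL}q(W_n)\le Ce^{CL}.$$
So after its $n$ planned steps, the successful part of $\rho_i$ has norm at most $e^{CL}\|\rho_i\|$. Applying (1) to the default steps gives
$$\|\rho_{i+1}\|\le(2/\lambda)^me^{CL}\|\rho_i\|+(2/\lambda)^{Kn}e^{Cn}\|\rho_{i+1-K}\|+C_*.$$
Choose $C_1$ and $K$ so that both coefficients are at most $1/4$. Whenever $\|\rho_0\|\le2C_*$, we get $\|\rho_i\|\le2C_*$ for all $i$.

In each block, a search therefore fails with probability at most $Ce^{-L}$. Relative to reward $g$ per step, a failure loses at most $Cn$ and a success loses at most $CL$. The expected loss per block is at most $CL$. In case (b) this also holds for an incomplete final block, because every prefix is controlled. Theorem 4.2 now gives the regret bound.

In case (b), the expected number of survivors at depth $j$ is at most $\|\rho_i\|_\infty e^{CL}q(W_j)$. Each has $A$ children, and each child takes $O(n)$ operations to evaluate. The expected work is $e^{O(L)}$. ∎

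### A.5 Proof of the upper bound in Theorem 4.3

We may assume $N$ is large. Choose a grid that contains the kinks and has at most $N$ cells, each of length $\asymp1/N$. We first build a stochastic Markov policy that is constant on cells.

Suppose first that $H\le N^{1/4}$. Divide the horizon into nearly equal blocks of length between $\frac12c'\log N$ and $c'\log N$. Run the planner of case (a), padding blocks with $O(\log\log N)$ default steps as needed. It loses $O(\log\log N)$ per block.

Let $\rho_h(s,a)$ be its state-action density at time $h$. This is a sum of at most $e^{Cn}$ terms. Each term is a density of bounded norm, restricted to an interval and pushed through fixed actions. By (1), $\|\rho_h(\cdot,a)\|\le e^{Cn}\le N^{1/2}$ for small $c'$.

On each cell, choose $a$ with probability proportional to the integral of $\rho_h(\cdot,a)$ over the cell. Replacing these densities by their cell averages costs $O(N^{-1/2})$ in $L^1$. By induction, the new state-action law at time $h$ is within $C(h+1)N^{-1/2}$ of the planner's. The total reward changes by $O(1)$.

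For larger $H$, use epochs of length between $N^{1/4}/3$ and $N^{1/4}$. Under any policy constant on cells, the Lasota–Yorke estimate applied cell by cell shows that one step takes variation $v$ to at most $(2/\lambda)v+CN$. The state density thus always has norm $O(N)$. Begin each epoch with $C\log N$ default steps, which reduce this norm to $2C_*$ by (1). Then apply the construction above. The extra loss is negligible.

Finally, draw one action in advance, independently for each time and cell. A trajectory visits one cell at each time, so the expected return is unchanged. Some outcome is a deterministic policy that does at least as well. ∎

### A.6 Proof of Corollary 4.4

Inverting Theorem 4.3 gives the first claim, and item 1 follows from Section 3.

For item 2, sample each action by comparing the cumulative action probabilities with an independent uniform threshold. The expected number of crossings is at most their total variation. A policy with Lipschitz constant $\ell$ is therefore a mixture with $O(1+\ell)$ pieces.

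For item 3, each of the $A^{k+1}$ action sequences has a score with at most $me^{Ck}$ linear pieces. Taking a common refinement and then the maximum gives a policy with $me^{O(k+1)}$ pieces. ∎

### A.7 Proofs of Lemmas A.2 and A.3

**Reduction to small cubes.** By taking a countable union, we may restrict to a set of parameters on which the constants of Lemma A.1 are uniform. We may also assume that $\theta$, $1/\theta$ and $1/\operatorname{dist}(t,\partial T)$ are bounded there.

Given $\delta$, split this set into at most $C\delta^{-A-2}$ classes in which $t$, $\theta$ and $g$ vary by at most $\delta$. Choose a representative $t_0$ of each class. Let $O$ be the cube $|t-t_0|\le2\delta$.

In this subsection $S$, $M$ and $q$ are computed at $t_0$, while the maps and cylinders vary with $t$. For $t$ in the class, this changes $S(w)$ by $O(|w|\delta)$, which is negligible for our choices of $\delta$.

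*Proof of Lemma A.2.* Let $2\delta\le n^{-C}$, so that Lemma A.1(c) applies to $O$. Expand $\|Z_{n,b}\|_2^2$ over pairs $pv,pv'$ with maximal common prefix $p$. Since $S(p)\le b$, Lemma C.1(c) bounds the integral over $O$ of each term by $Ce^bq(p)q(v)q(v')$. The same bound is immediate for diagonal terms. Summing gives
$$\int_O\|Z_{n,b}\|_2^2\,dt\le Cne^b.\tag{4}$$
Only integers $b\le Cn$ need be considered. Take $\delta$ to be a fixed negative power of $n$, so that there are polynomially many classes. Markov's inequality with a large polynomial threshold leaves an exceptional set of measure at most $n^{-2}$. Borel–Cantelli finishes the proof. ∎

*Proof of Lemma A.3.* Bound (4) by itself yields good trajectories only from a small set of states. We show that $O(L)$ preliminary actions can steer nearly every state into that set.

Call a word *good* if $M(w)\le CL$ and it satisfies the condition of the case being proved. Adding or removing $O(L)$ letters at either end preserves goodness, with a larger constant. By Lemma A.1(f,g), the good words of $W_n(t_0)$ have weight at least $e^{-CL}$. Divide $[0,1]$ into equal cells $B$ of length $\beta=1/\lceil e^{3L}\rceil$.

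**Step 1: good trajectories that persist on $O$.** Apply Lemma A.1(e) to the middle third of a cell $B$. We get good words $w$ of a common length $n'=n+O(L)$ whose cylinders meet that third. Their weight is at least $e^{-CL}$.

Put $\ell=C_2L$ and $2\delta=\lambda^{-\ell}$. Discard $w$ if some suffix $w'$ of length at least $\ell$ has $\hat I_{w'}(t_0)$ within $2\delta$ of a kink. By Lemma A.1(a,b), the discarded weight is at most $Cn'e^{-c\ell}$. Choose $C_2$ so large that at least half the weight remains, (4) applies up to length $n'$, and $12\delta<\beta$.

Write each remaining word as $vv'$ with $|v'|=\ell$, and keep one $v'$ for each $v$. Let $V_B$ be the set of these $v$, and put $E_v=\hat I_{v'}(t_0)$. Backward orbits move by at most $|t-t_0|$ as $t$ varies. Hence
$$G_v^t(E_v)\subset I_v(t)\cap B\quad(t\in O),\qquad m_B:=\sum_{v\in V_B}q(v)|E_v|\ge e^{-CL}.$$
Define
$$\varphi_B^t=\frac{\beta}{m_B}\sum_{v\in V_B}e^{S(v)}\mathbf 1_{G_v^t(E_v)}-\mathbf 1_B,\qquad\varphi^t=\sum_B\varphi_B^t .$$
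Each $\varphi_B^t$ has integral zero. The function $\varphi^t$ equals $-1$ outside the good cylinders. By (4), $\int_O\|\varphi^t\|_2^2\,dt\le e^{CL}$.

**Step 2: a test function.** Let $j=C_3L$ be even, with $C_3\ge C_2$ to be chosen last. Call $(u,B)$ *robust* if $G_u^t(B)\subset I_u(t)$ for all $t\in O$. Put
$$\Psi^t=A^{-j}\sum_{(u,B)\text{ robust},\ |u|=j}\varphi_B^t\circ F_u^t .$$

Run $j$ uniformly random actions from a uniform state. By (1), all the state densities are bounded. If the trajectory stays more than $5\beta$ from the kinks, its itinerary and final cell form a robust pair. This fails with probability at most $Cj\beta$.

So, outside a set of states of measure $Cj\beta$, at least half the action sequences give robust pairs. If such a state $s$ cannot reach a good cylinder in $j$ steps, then $\Psi^t(s)\le-1/2$. The states that cannot reach one therefore have measure at most
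$$Cj\beta+4\|\Psi^t\|_2^2.\tag{5}$$

**Step 3: cancellation.** Let $0\le\psi\le1$ be supported in $O$, equal to 1 for $|t-t_0|\le\delta$, and $C/\delta$-Lipschitz. Expand $\int\psi(t)\|\Psi^t\|_2^2\,dt$ over pairs $(u,B),(u',B')$.

First consider pairs whose first $j/2$ actions agree. Group them by those actions and apply Cauchy–Schwarz to the remaining actions. For fixed $t$, their contribution is at most
$$A^{-j/2}\,\mathbb E[\varphi^t(s_j)^2]\le CA^{-j/2}\|\varphi^t\|_2^2,$$
where the expectation is under uniformly random actions.

Any other pair with nonzero contribution has the form $u=px$, $u'=px'$. Here $|p|=i<j/2$, and $x,x'$ begin with different actions. Changing variables by $F_p$ contributes a factor $d_p$. We claim that
$$\Big|\int\psi(t)\langle\varphi_B^t\circ F_x^t,\ \varphi_{B'}^t\circ F_{x'}^t\rangle\,dt\Big|\le C\delta^{-1}\lambda^{-j/2}\beta^2d_xd_{x'}.\tag{6}$$

Define a signed measure $\nu_B$ on pairs $(v,\xi)$ as follows. For $v\in V_B$ it has density $\beta q(v)/m_B$ on $E_v$. For the empty word it has density $-1$ on $B$. It does not depend on $t$, and it has total mass zero and total variation $2\beta$. Its image under $(v,\xi)\mapsto G_v^t(\xi)$ has density $\varphi_B^t$.

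Let $e$ be the unit vector of Lemma C.1(a) for the first letters of $x,x'$. Write $t=t^\perp+\tau e$. Then
$$G_{xv}^t(\xi)-G_{x'v'}^t(\xi')=\kappa\tau+\gamma(t^\perp),$$
where $|\kappa|\ge c$ and $\gamma$ is affine with bounded coefficients.

In each term of the inner product, change variables from $(s,\tau)$ to $(\xi,\xi')=(F^t_{xv}(s),F^t_{x'v'}(s))$. The integral in (6) becomes
$$d_xd_{x'}\iint\omega\,d\nu_B\,d\nu_{B'},\qquad\omega=\frac1{|\kappa|}\int\psi\big(t^\perp-e\,\gamma(t^\perp)/\kappa\big)\,dt^\perp .$$
Changing $(v,\xi)$ changes $\kappa$ and the coefficients of $\gamma$ by at most $Cd_x\le C\lambda^{-j/2}$. It therefore changes $\omega$ by at most $C\delta^{-1}\lambda^{-j/2}$. Since $\nu_B$ has mass zero, (6) follows.

For a fixed action sequence, the intervals $G_u(B)$ of robust pairs have disjoint interiors. Thus $\sum_{(u,B)}\beta d_u\le A^j$. Likewise, for fixed $p$, we have $\sum_{(x',B')}\beta d_{x'}\le A^{j-i}$. Summing all contributions gives
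$$\int\psi(t)\|\Psi^t\|_2^2\,dt\le e^{CL}A^{-j/2}+C\delta^{-1}\lambda^{-j/2}\le e^{CL-cj},$$
with constants independent of $C_3$.

There are $e^{O(L)}$ classes. For large $C_3$, the parameters in any class with $\|\Psi^t\|_2^2>e^{-2L}$ lie in a set of total measure at most $e^{-L}$. This is summable in both cases of the lemma. By Borel–Cantelli, for almost every $t$, the bound (5) is eventually at most $e^{-L}$.

Every remaining state has a good itinerary $uv$ of length between $n$ and $n+O(L)$. Truncating it to length $n$ completes the proof. ∎

## B Proof of Theorem 5.1

**A zigzag is chaotic.** Let $U$ be the convex hull of the two middle intervals. Let $U'=\bigcup_a[y_{a,1},y_{a,2}]$. This is an interval with $U\subset U'\subset\Phi(U')$.

Under a fixed action, an interval grows by a factor at least $\lambda/2$ until it contains the middle interval. Its next image contains $U$. So every nondegenerate $J$ has $\Phi^n(J)\supset U'$ for some $n$.

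Let $\gamma>0$ be the least distance from a value $y_{a,i}$ to $\{0,1\}$. A point $s$ to the left of $U'$ maps into $U'$ or to its right, and $1-f(s,a)\ge\gamma+2s$. The symmetric statement holds on the right. Every trajectory thus visits $U'$ within some bounded time $n_1$.

The sets $\Phi^i(U')$ increase with $i$. So for $n\ge n_1$,
$$\Phi^n([0,1])\subset\Phi^{n_1}(U')\subset\Phi^n(U')\subset\Phi^n([0,1]).$$
Definition 4.1 holds with $Y=\Phi^{n_1}(U')$.

**It is unsaturated.** Each branch has a fixed point in the interior of its interval. Let $p$ be the largest of these. Almost surely $p$ is not a kink of either action.

Every letter has $G_\sigma(p)\le p$. Along any trajectory, $z_h=s_h-p$ therefore satisfies $z_h^+\le|z_{h+1}|/\lambda$. Hence
$$\sum_{h<n}z_h=2\sum_{h<n}z_h^+-\sum_{h<n}|z_h|\le1-(1-2/\lambda)\sum_{h<n}|z_h|.$$
Summing over itineraries gives
$$P(\theta)-\theta p\le\log\sum_\sigma d_\sigma e^{-c\theta\operatorname{dist}(p,X_\sigma)}.$$
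As $\theta\to\infty$, the right side tends to at most $\log(2/\lambda)<0$. The states near $p$ give $P(\theta)\ge\theta p-\log\Lambda$. So $P(\theta)/\theta$ tends to $p$ from below as $\theta\to\infty$. It is continuous, and it tends to infinity as $\theta\to0$ because $P(0)=\log2$. Its infimum is attained.

**Probabilities.** The conclusions of Lemmas A.1–A.3 are measurable conditions on the parameters. Fix the kinks and slopes and apply Fubini's theorem in the shifts. This proves the first assertion.

Zigzags form a nonempty open set for RAND. For SEMI-RAND, let $u_i\in[0,0.35]$ be the distance from $y_{a,i}$ to the nearer end of $[0,1]$. The slope condition is $u_i+u_{i+1}<1/3$ for $i=0,1,2$, and it implies the other conditions. This region has volume $(5/24)3^{-4}$. Dividing by $0.35^4$ and squaring gives the stated probability. ∎

## C Technical Lemmas

### C.1 Transversality

**Lemma C.1.** Let $w,w'$ be nonempty words.

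(a) If they begin with different actions, there is a unit vector $e$, depending only on their first letters, with $|\partial_e(G_w^t(\xi)-G_{w'}^t(\xi'))|\ge c$.

(b) For every $x$, the set $\{t\in T:x\in\hat I_w(t)\}$ has measure at most $Cd_w$.

(c) If $w_1\ne w_1'$, the integral of $|\hat I_w\cap\hat I_{w'}|$ over the $t$ for which both cylinders are nonempty is at most $Cd_wd_{w'}$.

*Proof.* For $e\in[-1,1]^A$,
$$\partial_eG_w^t(\xi)=-\sum_j\frac{e_{a(w_j)}}{D_{w_1}\cdots D_{w_j}}=-\frac{e_{a(w_1)}+\chi}{D_{w_1}},\qquad|\chi|\le\frac1{\lambda-1}<1.$$
Choosing $e_{a(w_1)}=\pm1$ gives this derivative either sign, with absolute value at least $c$. This proves (a) and (b).

In (c), the overlap is at most $\min(d_w,d_{w'})$. It suffices to show that it is nonempty only on a set of parameters of measure $C\max(d_w,d_{w'})$. If the first actions differ, use (a). Otherwise a kink separates the two cylinders. An overlap then forces this kink into $\hat I_w$ or $\hat I_{w'}$, and we use (b). ∎

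The same computation shows that almost every $t$ has *no connections*: no $F_w$ with $|w|\ge1$ maps a kink to a kink. Every nonempty cylinder then has positive length. By compactness, for fixed $m$ we also have $W_m(t')\subset W_m(t)$ for $t'$ near $t$.

The sums $\sum_{W_n(t)}e^{\theta R(w)}d_w$ are submultiplicative up to a constant. Let $\bar P(\theta,t)$ be their exponential growth rate.

**Lemma C.2.** For almost every $t$, every $\theta$ and every kink $x$,
$$\sum_{w\in W_n:\,x\in I_w}e^{\theta R(w)}d_w\le C_{\theta,t}\,e^{n\bar P(\theta,t)}\lambda^{-n/3}.$$

*Proof.* Fix rationals $\theta,p$ and a point $t_0$ with $\bar P(\theta,t_0)<p$. Cut words into blocks of a large fixed length $m$, and use $W_m(t)\subset W_m(t_0)$. On a small neighborhood $O$ of $t_0$, this gives
$$\sum_{w\in\bigcup_{t\in O}W_n(t)}\ \sup_{t\in O}e^{\theta R(w)}d_w\le Ce^{pn}.$$
By Lemma C.1(b), the sum in the statement has integral at most $Ce^{pn}\lambda^{-n}$ over $O$. By Borel–Cantelli, it is $O(e^{pn}\lambda^{-n/2})$ almost everywhere on $O$.

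Countably many such neighborhoods cover $\{t:\bar P(\theta,t)<p\}$. Since $|R(w)|\le Cn$, rational approximation handles every $\theta$. ∎

### C.2 Proof of Lemma A.1

Fix $t$ with no connections and satisfying Lemma C.2. Until (a) is proved, define $S(w)=\theta R(w)-|w|\bar P(\theta,t)$. We will see that this agrees with Appendix A.1. By submultiplicativity, $q(W_n)\ge c$, and $q(W_n)$ has exponential growth rate zero.

**Part (e).** An interval shorter than every $X_\sigma$ meets at most two intervals of a given action. Its image contains an interval longer by a factor $\lambda/2$. Every interval of a fixed positive length contains one of finitely many fixed intervals. Therefore $\Phi^m(J)=Y$ for $m\ge C\log(2/|J|)$.

Fix $n_0$ with $\Phi^{n_0}([0,1])=Y$. After its first $n_0$ letters, a trajectory of $v$ is at a point of $Y$. Replace those letters by $m+n_0$ letters leading from $J$ to the same point. This defines $v^J$ and gives all its properties. For $n<n_0$, any word whose cylinder meets $J$ will do.

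We write $u\odot v=u\,v^{J_u}$. This word has a nonempty cylinder.

**Thin tails.** Call $w$ *wide* if $|J_w|\ge\delta_0$, where $\delta_0$ is a small constant. Split each word into its longest wide prefix $u$ and its *tail* $v$. We claim that for each $u$,
$$\text{the tails of length }\ell\text{ have weight at most }Ce^{-c\ell}.\tag{7}$$

Call $0\le i<\ell$ a *cut* if $J_{uv_{1:i}}\not\subset X_{v_{i+1}}$. Then 0 is a cut, since otherwise the image would grow. Split $v$ at its cuts. Each segment has a kink in its cylinder.

At each later cut, an interval shorter than $\delta_0$ contains both a kink and the image of the previous kink. There are no connections. So, given any $m$, a small enough $\delta_0$ forces every segment but the last to have length at least $m$.

By Lemma C.2, the segments of length $j$ have weight at most $C\lambda^{-j/3}$. Choose $m$ with $\sum_{j\ge m}C\lambda^{-j/6}\le1/2$. Summing over the segment lengths gives the bound $C\lambda^{-\ell/6}$, which is (7).

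**Part (a).** Let $b_n$ be the weight of the wide words of length $n$. Applying $\odot$ with a fixed $m$ gives $q(W_{n+m+j})\ge cb_nq(W_j)$ for every $j$. Iterating and using zero growth shows $b_n\le C$. Then (7) gives $q(W_n)\le C$.

By (7) and $q(W_n)\ge c$, we also have $b_{n-\ell}\ge c$ for some $\ell\le C$. The sums $\sum_{W_n}e^{S(w)}|I_w|$ change by bounded factors with $n$, so they are bounded above and below. Hence $\bar P(\theta,t)=P(\theta)=\theta g$, as promised.

**Part (b).** We first show that, uniformly in $s$,
$$\sum_nq\{w\in W_n:s\in I_w\}\le C.\tag{8}$$
By (7), it is enough to consider any finite collection of wide words $w$ with $s\in I_w$. For each, choose $J\subset J_w$ of length $\delta_0/4$, at distance at least $\delta_0/4$ from $F_w(s)$. Form all the words $wv^J$ of one very large common length $n'$. By (a), those built from $w$ have weight at least $cq(w)$.

Their cylinders lie at distance between $\delta_0d_w/8$ and $d_w$ from $s$. Since $d_w$ decreases geometrically along prefixes, each word of length $n'$ arises from boundedly many $w$. Thus $\sum_wq(w)\le Cq(W_{n'})$, which proves (8).

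Let $q(w,s)\asymp q(w)$ be the weight computed with the true return from $s$. Consider the positive operator
$$\mathcal M\phi(s)=\sum_{\sigma:\,s\in X_\sigma}q(\sigma,s)\phi(F_\sigma s).$$
By (8), the function $\phi=\sum_n\mathcal M^n1$ satisfies $1\le\phi\le C$. So $\mathcal M\phi=\phi-1\le(1-1/C)\phi$, and
$$\sup_sq\{w\in W_n:s\in I_w\}\le Ce^{-cn}.\tag{9}$$

Now let $|B|<\delta_0$, and put $j=\min(n,\lfloor\log_\Lambda(\delta_0/|B|)\rfloor)$. If $I_w$ meets $B$, the longest wide prefix of $w_{1:j}$ has a cylinder of length at least $|B|$. That cylinder contains an endpoint of $B$. By (7), (9) and (a), these words have weight at most $Ce^{-cj}$. This proves (b).

**Part (c).** Let $w\in W_j(t')$, and let $v$ be its longest suffix with a nonempty cylinder at $t$. Suppose $v\ne w$, and let $\sigma$ be the preceding letter.

Then $\hat I_v(t)$ contains a point outside $F_\sigma(X_\sigma)$, but lies within $C\delta$ of that interval. It is therefore within $C\delta$ of one of finitely many endpoints. By (b), the possible words $\sigma v$ with $|v|=\ell$ have weight at most $C(\delta^c+e^{-c\ell})$. Also $\ell\ge m$ for any fixed $m$, once $\delta$ is small.

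Remove $\sigma v$ and repeat. The total weight is at most
$$C\sum_{i\ge0}\Big(C\sum_{m\le\ell\le n}(\delta^c+e^{-c\ell})\Big)^i.$$
This is bounded when $m$ is large and $\delta\le n^{-C}$.

**A spectral gap.** On functions of bounded variation, define
$$\mathcal L_\zeta\phi(\xi)=e^{-\zeta g}\sum_{\sigma:\,G_\sigma\xi\in X_\sigma}d_\sigma e^{\zeta r(G_\sigma\xi,a(\sigma))}\phi(G_\sigma\xi),\qquad\mathcal L=\mathcal L_\theta.$$
Estimating each branch separately gives
$$\|\mathcal L^n\phi\|\le C\sum_{W_n}q(w)\big(\operatorname{Var}_{I_w}\phi+\sup_{I_w}|\phi|\big).$$
By (a), the powers of $\mathcal L$ are bounded. By (9), $\|\mathcal L^n\phi\|\le Ce^{-cn}\|\phi\|+C_n\|\phi\|_1$.

The unit ball of $\|\cdot\|$ is compact in $L^1$. By Hennion's theorem (1993), the last inequality therefore bounds the essential spectral radius by $e^{-c}$. The spectrum on the unit circle consists of finitely many semisimple eigenvalues of finite multiplicity. Since $\int\mathcal L^n1\ge c$, the Cesàro limit $h$ of $\mathcal L^n1$ is a nonzero, nonnegative fixed point.

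A nonzero nonnegative $\phi$ of bounded variation is bounded below on some interval. Hence $\mathcal L^n\phi\ge c_\phi\mathbf 1_Y$ for some $n$. In particular $h\asymp\mathbf 1_Y$.

Let $\phi$ be real and in the span of the eigenfunctions with eigenvalues on the unit circle. It is supported on $Y$, and $\mathcal L^{n_i}\phi\to\phi$ along some sequence $n_i\to\infty$. Put $b=\operatorname{ess\,sup}_Y\phi/h$. If $bh-\phi\neq0$, its iterates eventually exceed $ch$. Passing to the limit contradicts the choice of $b$. So 1 is a simple eigenvalue, and the rest of the spectrum lies in a smaller disc.

By analytic perturbation theory, for complex $\zeta$ near $\theta$,
$$\mathcal L_\zeta^n=e^{nU(\zeta)}\big(\Pi_\zeta+O(e^{-cn})\big),\tag{10}$$
with $U$ and $\Pi_\zeta$ analytic. For real $\zeta$, we have $U(\zeta)=P(\zeta)-\zeta g$. The choice of $\theta$ gives $U(\theta)=U'(\theta)=0$.

We next show $U''(\theta)>0$. Let $u_1,u_2$ be the first two derivatives of $\log\Pi_\zeta1$ at $\theta$, as functions on $Y$. The operator $\mathcal K\phi=\mathcal L(h\phi)/h$ averages over a random predecessor $(s,a)$ of $\xi$. Differentiating the logarithm of the eigenvalue equation gives
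$$u_1(\xi)=\mathbb E_\xi[r(s,a)-g+u_1(s)],\qquad U''(\theta)+u_2=\mathcal Ku_2+v,$$
where $v(\xi)$ is the variance of the expression in brackets.

Suppose $U''(\theta)=0$. Then the sums $\sum_{i<n}\mathcal K^iv$ are bounded, and the positivity above forces $v=0$. So $r(s,a)-g=u_1(f(s,a))-u_1(s)$ almost everywhere on $Y$, for every action. From almost every state, every $n$-step return is then $gn+O(1)$. This gives $P(\theta)=\theta g+\log A$, a contradiction.

**Fluctuations.** Let $\mu_n$ be the probability measure on pairs $(w,s)$, with $w\in W_n$ and $s\in I_w$, whose density is proportional to $q(w,s)/d_w$. Then $\mu_n(w)\asymp q(w)|J_w|$, so
$$\mu_n(|J_w|<\delta)\le C\delta.\tag{11}$$

Hwang's quasi-powers theorem (1998) concerns moment generating functions of the form $e^{nu(z)+v(z)}(1+O(e^{-cn}))$, uniformly near $0\in\mathbb C$, with $u,v$ analytic and $u''(0)\ne0$. It gives a central limit theorem with uniform error $O(n^{-1/2})$. Applying it to (10) yields
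$$\sup_b\Big|\mu_n(S\le b\sqrt n)-\Pr\big(\mathcal N(0,\theta^2U''(\theta))\le b\big)\Big|\le C/\sqrt n.\tag{12}$$

For small real $z$ and $i<j$, (10) also gives $\mathbb E_{\mu_n}e^{z(S_j-S_i)}\le Ce^{Cz^2(j-i)}$. Hence $\mathbb E_{\mu_n}(S_j-S_i)^4\le C(j-i)^2$. Dyadic chaining gives
$$\big\|\max_j|S_j|\big\|_{L^4(\mu_n)}\le C\sum_{2^i\le n}(n2^i)^{1/4}\le C\sqrt n.\tag{13}$$

**Part (d).** On wide words, $q\le C\mu_n$. Removing a tail of length $\ell$ changes $S$ by $O(\ell)$. By (7) and (12), the weight in (d) is at most
$$C\sum_{\ell\le n}e^{-c\ell}\frac{\ell+1}{\sqrt{n-\ell+1}}\le\frac C{\sqrt n}.$$

**Part (f).** By (11) and (12), the words with $|S(w)|\le C$ and $|J_w|\ge1/n$ have weight at least $c/\sqrt n$. Write such a word as $uv$ with $S(u)=M(w)$. Since $J_v\supset J_w$, we can form $v\odot u$ with $m=O(\log n)$.

All its partial sums are at most $C\log n$, and its final sum is at least $-C\log n$. The construction is at most $Cn$-to-one and changes weights by a polynomial factor. Truncating to length $n$ preserves these bounds, with larger constants.

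**Part (g).** By (11)–(13), there are families $\mathcal U^+,\mathcal U^-\subset W_{L^2}$, each of weight at least $c$. Their words satisfy $|J_w|\ge c$ and $\max_j|S_j|\le CL$, with $\pm S(w)\ge L$ on $\mathcal U^\pm$.

Start with a word from either family. Replace the current word $x$ by $u\odot x$, where $u\in\mathcal U^-$ if $S(x)\ge0$ and $u\in\mathcal U^+$ otherwise. Do this $L-1$ times, with a constant $m$.

The choice of signs keeps every suffix sum, and hence every partial sum, within $CL$ of zero. Each replacement multiplies the total weight by at least $c$. The final words have length $L^3+O(L)$. Truncating them to length $L^3$ proves (g). ∎
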